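\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Kullback--Leibler aggregation in generalized linear models\\ with an unknown exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp oracle inequalities for generalized linear models (GLMs) take the exponential family as given. When the family is unknown, so is the Kullback--Leibler loss, and under misspecification the data need not identify it. We show that leading constant one and the optimal rate of aggregation can be attained nonetheless. Suppose that the means lie in a known compact interval, near which the variance function has known positive lower and upper bounds. For any fixed design with $p\ge n$ predictors, we construct one estimator of the mean vector that competes with the best $p_0$-sparse canonical GLM of whichever family generated the data. Its excess risk, in the divergence of that family, is $O(p_0\log(ep/p_0)+\log(1/\varepsilon))$ with probability $1-\varepsilon$. For $M$ fixed candidates and unbounded means, with variances between two positive constants, the minimax excess risk is of order $\log M+\omega$ as long as both terms are at most $n$. Here $\omega$ bounds the total variation of the logarithm of the variance function. In contrast, every rule that returns a convex combination of the candidates can have excess risk of order $n$, even when $M=2$ and $\omega$ is bounded.
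\end{abstract}

\section{Introduction}
\label{sc_introduction}

An aggregation procedure combines given predictors so as to do almost as well as the best of them, none of which is assumed correct \citep{nemirovski2000,tsybakov2003}. For generalized linear models (GLMs) with fixed design, the problem was formulated by \citet{rigollet2012}. The responses follow an exponential family with an arbitrary mean vector $\mu\in\mR^n$. One seeks an estimator $\widehat\mu$ that satisfies, in expectation or with high probability,
\begin{equation}\label{eq_goal}
\cK(\mu\|\widehat\mu)\le C\inf_{f\in F}\cK(\mu\|f)+\text{remainder},
\end{equation}
where $\cK$ is the Kullback--Leibler (KL) divergence of the family and $F$ is the set of candidates. The inequality is \emph{sharp} when $C=1$. Under misspecification the infimum may be of order $n$, and any fixed $C>1$ then leaves an excess of that order.

The optimal remainder for $M$ candidates is $\log M$ \citep{rigollet2012}. For $p_0$-sparse combinations of $p$ predictors, \citet{abramovich2016} found the rate $p_0\log(ep/p_0)$, with $C=4/3$. Both papers bound the variance from above and below. \citet{mai2025} states a version with $C=1$ for exponential weights, under an upper bound on the variance and with a larger logarithmic factor. All three procedures are built from the likelihood. Recent work on aggregation also takes the loss as given \citep{compton2026,hogsgaard2026,peng2026}.

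This leaves an imbalance: the regression model may be entirely wrong, but the family must be exactly right. Yet an analyst rarely knows whether counts are Poisson or negative binomial. A procedure that is sharp for one family guarantees, in another, only a leading constant that depends on the ratio of their variance functions. When the model for the mean is correct, the family can be estimated \citep{chiou1998,huang2014}. When $\mu$ is arbitrary, variation in $\mu$ is confounded with noise, and the loss in \eqref{eq_goal} cannot in general be learned.

We prove that it does not have to be learned. We keep the two-sided variance bound of \citet{rigollet2012} and \citet{abramovich2016}, and obtain the following results.
\begin{itemize}
\item Under a Bernstein condition on the noise, one aggregate of $M$ candidates is sharp \emph{simultaneously} for all continuous variance functions $V$ with $\sup V/\inf V\le\kappa$. In units of the noise level, its remainder is of order $\log M+\omega(V)$, where $\omega(V)$ is the total variation of $\log V$ (Theorem~\ref{thm_main} and Corollary~\ref{cor_ms}).
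\item For means in a known compact interval and $p\ge n$, one estimator is sharp for sparse aggregation with remainder of order $p_0\log(ep/p_0)$. It uses bounds on the variance, but neither the family, nor its canonical link, nor $p_0$. If the link is given, the same holds for every $p$ (Theorem~\ref{thm_sparse}).
\item For unbounded means, the rate $\log M+\omega$ is minimax optimal as long as both terms are at most $n$. No rule returning a convex combination of the candidates attains it (Theorem~\ref{thm_lower}).
\end{itemize}

The closest earlier work comes from learning theory. \citet{chernov2009} obtain logarithmic regret for finitely many mixable losses at once, in sequential prediction of binary outcomes. Omnipredictors \citep{gopalan2022,gopalan2023} compete under infinitely many losses, including those of GLMs with unknown link \citep{hu2025}. The guarantees in these papers, and the near-optimal ones of \citet{okoroafor2025}, are for bounded outcomes and have remainders of order at least $\sqrt n$ on our scale. Here we obtain the fast rate for an infinite-dimensional class of strongly convex losses, with unbounded responses and no logarithm of $n$ in the remainder for model selection aggregation.

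Our estimator uses two known devices: the boosting update of multicalibration and omniprediction \citep{hebert2018,gopalan2023}, and a variance penalty in the spirit of $Q$-aggregation \citep{rigollet2012,dai2012}. The new ingredient is that our updates are contractions. Early updates are forgotten geometrically fast, so the set of all reachable points has small local entropy, however many updates are made.

Section~\ref{sc_setup} describes the problem and the estimator. Section~\ref{sc_results} states the results, and Section~\ref{sc_proof} proves them.

\section{Setup and notation}
\label{sc_setup}

\subsection{Setup}

We observe $Y\in\mR^n$ and a deterministic design $X\in\mR^{n\times p}$. We say that the data \emph{come from an exponential family} if the $Y_i$ are independent with densities
\[
\exp\Big\{\frac{y\theta_i-b(\theta_i)}{a}+c(y,a)\Big\},
\]
where each $\theta_i$ is interior to the natural parameter space. Then $Y_i$ has mean $\mu_i=b'(\theta_i)$ and variance $V(\mu_i)$, where $V=a\,b''\circ(b')^{-1}$ is the \emph{variance function}. None of $a,b,c$ is known. We therefore estimate the mean $\mu=\mE Y$, which has the same meaning in all families.

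Throughout, $\mu\in I^n$ for a closed interval $I$ of length $R\in(0,\infty]$, and $\xi=Y-\mu$. Functions of one variable act on vectors coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\mN=\{1,2,\dots\}$.

\subsection{Kullback--Leibler excess risk}

The KL divergence between the product laws with mean vectors $\mu$ and $m$ is
\begin{equation}\label{eq_kl}
\cK_V(\mu\|m)=\sum_{i=1}^n\int_{m_i}^{\mu_i}\frac{\mu_i-t}{V(t)}\ud t .
\end{equation}
This expression makes sense for any positive function $V$ on $I$ with $1/V$ locally integrable. It is half the quasi-deviance of \citet{wedderburn1974}. The \emph{excess risk} of $\widehat\mu$ over a set $F$ is $\cK_V(\mu\|\widehat\mu)-\inf_{f\in F}\cK_V(\mu\|f)$. We denote by $\omega(V)$ the total variation of $\log V$ on $I$, and put $U_V=\sup_IV$.

\subsection{A likelihood-free aggregation approach}
\label{sc_method}

Fix $\kappa\ge2$ and $\lambda>0$, and let $\cQ$ be either $\mN$ or $\{2\}$. The candidates are grouped into countably many nonempty models
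\[
F_j=h_j(E_j)\cap I^n .
\]
Here $E_j$ is an affine subspace of $\mR^n$, possibly a single point. The function $h_j:\mR\to\mR$ has all its difference quotients in $[\ell_j,\kappa\ell_j]$ for some $\ell_j>0$. Each model carries a complexity $D_j$ such that
\begin{equation}\label{eq_kraft}
D_j\ge\dim E_j,\qquad \sum_je^{-D_j}\le1 .
\end{equation}
For a finite union of intervals $A\subset I$, let $W_A$ be a primitive of $w_A=1+(\kappa-1)\one_A$. Put
\[
\eta=\frac1{4\kappa^2},\qquad\gamma=1-\frac\eta3 .
\]

A \emph{state} is a pair $(m,v)\in I^n\times[0,\infty)$. A \emph{move} is a tuple $(j,f,q,A)$, where $f\in F_j$, $q\in\cQ$, and $A$ is a union of at most $q$ intervals. It sends $(m,v)$ to
\begin{equation}\label{eq_move}
\begin{aligned}
m^+&=T_{f,A}(m):=m+\eta\{W_A(f)-W_A(m)\},\\
v^+&=\gamma v+(1-\gamma)\big\{\tfrac18\|f-m\|^2+\lambda(D_j+q)\big\}.
\end{aligned}
\end{equation}
Each $m_i^+$ lies between $m_i$ and $f_i$, so $(m^+,v^+)$ is again a state. Call a state \emph{reachable} if it is obtained by finitely many moves from an initial state $(f,\lambda(D_j+q))$ with $f\in F_j$ and $q\in\cQ$. Let $\cS$ be the closure of the set of reachable states. It does not depend on the data, and every move maps it into itself.

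Define the penalized least squares criterion and the \emph{gain} of a move by
\begin{align}
\Phi(m,v)&=\frac{\|Y-m\|^2}{2\eta}+\frac v{1-\gamma},\notag\\
G&=\langle Y-m,W_A(f)-W_A(m)\rangle-\tfrac14\|f-m\|^2-\lambda(D_j+q)+v.\label{eq_gain}
\end{align}
Expanding the square and using $\frac\eta2\|W_A(f)-W_A(m)\|^2\le\frac18\|f-m\|^2$, we find
\begin{equation}\label{eq_descent}
\Phi(m^+,v^+)\le\Phi(m,v)-G .
\end{equation}

Given a tolerance $\tau\in[0,\lambda]$, our aggregate $\widehat\mu$ is the first component of any measurably chosen state of $\cS$ at which all moves have gain at most $\tau$. Such a state exists: $\Phi$ is continuous and coercive on the closed set $\cS$, and by \eqref{eq_descent} a minimizer qualifies with $\tau=0$. If $\tau>0$, one can instead apply moves with gain above $\tau$ until none is left. By \eqref{eq_descent}, this stops after finitely many steps.

\section{Main results}
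\label{sc_results}

\subsection{Assumptions}

\begin{assume}\label{as_noise}
There are $\sigma>0$ and $\rho\ge0$ such that $\log\mE e^{\langle u,\xi\rangle}\le\sigma^2\|u\|^2/2$ whenever $\rho\|u\|_\infty\le1$. Either $R<\infty$ or $\rho=0$. We write $\bar\sigma^2=\sigma^2+\rho R$, with $0\cdot\infty=0$.
\end{assume}

\begin{assume}\label{as_ratio}
The function $V$ is continuous on $I$, and $0<U_V/\kappa\le V\le U_V<\infty$ there.
\end{assume}

Assumption~\ref{as_noise} concerns only the data and does not require independence. It holds with $\sigma^2=U$ and $\rho=0$ for an exponential family with parameter space $\mR$ and $V\le U$. It also holds for every exponential family when $I$ is a compact subset of the open mean domain (Lemma~\ref{lem_family}). Assumption~\ref{as_ratio} concerns only the loss.

If $\cQ=\mN$, put $N(V)=1+2\omega(V)$. If $\cQ=\{2\}$, put $N(V)=2$ when $I$ can be cut into two intervals on each of which $V$ is monotone, and $N(V)=\infty$ otherwise.

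\subsection{Bounds in high probability and in expectation}

\begin{theorem}\label{thm_main}
There is a constant $C_0$, depending only on $\kappa$, with the following property. Let Assumption~\ref{as_noise} hold and let $\lambda\ge C_0\bar\sigma^2$. Fix $j$, $f\in F_j$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, simultaneously for all $V$ satisfying Assumption~\ref{as_ratio},
\begin{equation}\label{eq_main}
\cK_V(\mu\|\widehat\mu)\le\cK_V(\mu\|f)+\frac{\lambda}{U_V}\Big\{D_j+2N(V)+2+\log\frac1\varepsilon\Big\}.
\end{equation}
For each such $V$ we also have
\[
\mE\,\cK_V(\mu\|\widehat\mu)\le\inf_j\Big[\inf_{f\in F_j}\cK_V(\mu\|f)+\frac\lambda{U_V}\{D_j+2N(V)+3\}\Big].
\]
\end{theorem}

For model selection aggregation, take $F_j=\{f_j\}$ and $D_j=\log M$. A union bound over $j$ gives the following.

\begin{cor}\label{cor_ms}
Let $f_1,\dots,f_M\in I^n$, let Assumption~\ref{as_noise} hold, and take $\lambda=C_0\bar\sigma^2$. With probability at least $1-\varepsilon$, simultaneously for all $V$ satisfying Assumption~\ref{as_ratio},
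\[
\cK_V(\mu\|\widehat\mu)-\min_{j\le M}\cK_V(\mu\|f_j)\le\frac{C_0\bar\sigma^2}{U_V}\Big\{2\log M+2N(V)+2+\log\frac1\varepsilon\Big\}.
\]
\end{cor}

The best candidate may change with $V$, while $\widehat\mu$ does not.

\begin{rmk}\label{rmk_free}
If $\cQ=\{2\}$ and all the $D_j$ are equal, the term $\lambda(D_j+q)$ shifts $v$ by a constant and cancels in \eqref{eq_gain}. With $\tau=0$, the aggregate of Corollary~\ref{cor_ms} then depends only on $Y$, the candidates and $\kappa$. Not even a bound on the dispersion is needed.
\end{rmk}

\begin{rmk}
In the same case, the part of \eqref{eq_gain} that depends on $A$ is the integral over $A$ of a step function with at most $2n$ jumps. Sorting the jumps and scanning them finds the best move in $O(Mn\log n)$ operations. For $\tau>0$, the descent started at $f_1$ makes at most $2\kappa^2\|Y-f_1\|^2/\tau$ moves.
\end{rmk}

\subsection{Sparse aggregation}

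In a canonical GLM, the candidate means $b'(X\beta)$ themselves depend on the unknown family. We need only the following information about it.

\begin{assume}\label{as_family}
The interval $I$ is compact, and $I$, $\Delta>0$ and $0<L\le U$ are known. The data come from an exponential family whose open mean domain contains $I+[-\Delta,\Delta]$, and $L\le V\le U$ on this enlarged interval.
\end{assume}

For an inverse link $h$, write $\mathcal B_h(p_0)=\{\beta\in\mR^p:\|\beta\|_0\le p_0,\ h(X\beta)\in I^n\}$. An infimum over the empty set is $+\infty$.

\begin{theorem}\label{thm_sparse}
Let Assumption~\ref{as_family} hold, let $X$ and $\mu\in I^n$ be arbitrary, and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an estimator $\widehat\mu$, depending only on $Y,X,I,\Delta,L,U$, such that with probability at least $1-\varepsilon$, for all $1\le p_0\le n\wedge p$,
\[
\cK_V(\mu\|\widehat\mu)-\inf_{\beta\in\mathcal B_{b'}(p_0)}\cK_V\big(\mu\|b'(X\beta)\big)\le\mathfrak C\Big\{p_0\log\frac{e(n\vee p)}{p_0}+\log\frac1\varepsilon\Big\}.
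\]
\item[(b)] Let $h$ be a given increasing function that maps an interval onto $I$, with difference quotients in $[\ell,\kappa_h\ell]$ on that interval for some $\ell>0$. There is an estimator, depending also on $h$, such that with probability at least $1-\varepsilon$, for all $1\le p_0\le p$,
\[
\cK_V(\mu\|\widehat\mu)-\inf_{\beta\in\mathcal B_h(p_0)}\cK_V\big(\mu\|h(X\beta)\big)\le\mathfrak C\Big\{p_0\log\frac{ep}{p_0}+\log\frac1\varepsilon\Big\}.
\]
\end{enumerate}
The constant $\mathfrak C$ depends only on $R,\Delta,L,U$, and in (b) on $\kappa_h$. Both bounds hold in expectation without the term $\log(1/\varepsilon)$.
\end{theorem}

\begin{rmk}
For a known family, a correct model and $p_0\le\operatorname{rank}(X)/2$, the minimax risk is of order $p_0\log(ep/p_0)$ when the submatrices of $X$ with $2p_0$ columns are uniformly well conditioned \citep[Theorem 2]{abramovich2016}. Thus for $p\ge n$, ignorance of the family and its link does not change the rate, even for sharp inequalities. No condition on the design or on the norm of $\beta$ is needed for our upper bounds.
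\end{rmk}

\begin{rmk}
Unlike the statement in \citet{mai2025}, Theorem~\ref{thm_sparse} requires a lower bound on the variance. Its estimator is not of the form $b'(X\widehat\beta)$, and it involves a search over supports. For $p<n$, we do not know whether the logarithm in (a) can be improved.
\end{rmk}

\subsection{Lower bounds}

Take $I=\mR$. Let $\mathcal E(\kappa,\omega)$ be the class of exponential families with parameter space $\mR$, $1\le V\le\kappa$ and $\omega(V)\le\omega$. For $M\ge2$, Corollary~\ref{cor_ms} with $\cQ=\mN$ and $\bar\sigma^2=\kappa$ bounds the excess risk on this class by a multiple of $\log M+\omega+\log(1/\varepsilon)$, without knowledge of $\omega$. This is optimal even if one asks only for the loss of the family that generated the data.

\begin{theorem}\label{thm_lower}
For each $\kappa\ge2$ there are constants $c,C_1>0$ with the following properties.
\begin{enumerate}
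\item[(a)] Let $M\ge2$, $\log M\le n$ and $0\le\omega\le n$. There are $f_1,\dots,f_M\in\mR^n$ such that, for every estimator $\widetilde\mu$, some $\mu\in\mR^n$ and some data-generating family in $\mathcal E(\kappa,\omega)$ give
\[
\mP\Big\{\cK_V(\mu\|\widetilde\mu)-\min_j\cK_V(\mu\|f_j)\ge c(\log M+\omega)\Big\}\ge c .
\]
\item[(b)] For every sufficiently large even $n$, there are $f_1,f_2\in\mR^n$ such that every estimator with values in the segment $[f_1,f_2]$ has excess risk at least $cn$ with probability at least $1/3$, for some $\mu\in\mR^n$ and some data-generating family in $\mathcal E(\kappa,C_1)$.
\end{enumerate}
\end{theorem}

\begin{rmk}
Part (b) covers every rule that selects or averages the candidate means, including rules that first estimate the family. On the same problem, our aggregate has excess risk $O(1)$. It escapes the bound because the moves \eqref{eq_move} weight the candidates differently in different parts of the range of the mean.
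\end{rmk}

\subsection{Example}

Suppose that the true means and $M\ge2$ candidate means lie in $I=[t_1,t_2]\subset(0,\infty)$. Take $\kappa=2\vee(t_2/t_1)^2$, $\cQ=\{2\}$ and $\tau=0$. Consider the Gaussian, Poisson, negative binomial and Tweedie variance functions
\[
V(t)=a,\qquad V(t)=t,\qquad V(t)=t+\phi t^2\quad(\phi>0),\qquad V(t)=at^\nu\quad(1<\nu\le2),
\]
the last of which includes the Gamma family. All are monotone and satisfy Assumption~\ref{as_ratio}. Data from any of these families satisfy Assumption~\ref{as_noise}.

By Corollary~\ref{cor_ms} and Remark~\ref{rmk_free}, one vector $\widehat\mu$ is then sharp for all these divergences on a single event of probability $1-\varepsilon$. Its remainder is $O\big(\bar\sigma^2U_V^{-1}\log(M/\varepsilon)\big)$, and it is computed without choosing a family or any of $a,\phi,\nu$.

\section{Proofs}
\label{sc_proof}

Except in Section~\ref{sc_pf_sparse}, the letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line.

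If $W$ is a primitive of $1/V$, then \eqref{eq_kl} gives the three-point identity
\begin{equation}\label{eq_three}
\cK_V(\mu\|m)-\cK_V(\mu\|f)=\langle\mu-m,W(f)-W(m)\rangle-\cK_V(m\|f).
\end{equation}

\subsection{Entropy of the reachable states}

For $r>0$, define the norm
\[
|u|_r=\max\{\|u\|/r,\ \|u\|_\infty/R\},
\]
where the second entry is $0$ if $R=\infty$. The function $t\mapsto t-\eta W_A(t)$ has slopes in $[0,1-\eta]$, and $W_A$ has slopes in $[1,\kappa]$. Hence
\begin{equation}\label{eq_contract}
|T_{f,A}(m)-T_{f',A}(m')|_r\le(1-\eta)|m-m'|_r+\eta\kappa|f-f'|_r .
\end{equation}

\begin{lemma}\label{lem_nets}
Let $0<\delta\le1\le B$ and $x,y\in I^n$. The following hold in the norm $|\cdot|_r$.
\begin{enumerate}
\item[(i)] The set $\{f\in F_j:|f-x|_r\le B\}$ has a $\delta$-net of size at most $(CB/\delta)^{D_j}$.
\item[(ii)] If $|x-y|_r\le B$, then the set of vectors $W_A(x)-W_A(y)$, where $A$ is a union of at most $q$ intervals, has a $\delta$-net of size at most $(CB/\delta)^{4q}$.
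\end{enumerate}
Both nets can be taken inside the sets that they cover.
\end{lemma}

\begin{proof}
(i) Under $h_j^{-1}$, a $\delta$-separated subset becomes a $\delta/(\kappa\ell_j)$-separated subset of $E_j$ of diameter at most $2B/\ell_j$. A comparison of volumes bounds its size by $(1+4\kappa B/\delta)^{\dim E_j}$. Take a maximal such subset.

(ii) We may assume $x\ne y$. Let $I_i$ be the interval between $x_i$ and $y_i$. Let $\pi_1$ be the probability measure with density $\sum_i|I_i|\one_{I_i}/\|x-y\|^2$. Let $\pi_2$ be uniform on $I$ if $R<\infty$, and equal to $\pi_1$ otherwise.

The difference $u$ of the vectors associated with $A$ and $A'$ satisfies $|u_i|\le\kappa|I_i\cap(A\triangle A')|$. Therefore
\[
\|u\|^2\le\kappa^2\|x-y\|^2\pi_1(A\triangle A'),\qquad\|u\|_\infty/R\le\kappa\,\pi_2(A\triangle A').
\]
Put $J=\lceil2q\kappa^2B^2/\delta^2\rceil$. Cut $I$ into at most $2J$ consecutive cells, each of mass at most $1/J$ under both measures. Let $A'$ be the union of the cells that meet $A$. Then $A'$ is a union of at most $q$ intervals, and $A\triangle A'$ is contained in at most $2q$ cells. It follows that $|u|_r\le\delta$. The number of possible sets $A'$ is at most
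\[
\sum_{l\le2q}\binom{2J+1}{l}\le\Big(\frac{e(2J+1)}{2q}\Big)^{2q}\le(CB/\delta)^{4q}.\qedhere
\]
\end{proof}

Fix a deterministic $f^*\in I^n$. For $r^2\ge\lambda$, let $\mathcal T_r$ be the set of vectors $W_A(m)-W_A(f^*)$ such that $(m,v)$ is reachable, $A$ is a union of at most $q$ intervals for some $q\in\mN$, and
\[
Z:=\tfrac14\|m-f^*\|^2+v+\lambda q\le r^2 .
\]

\begin{lemma}\label{lem_entropy}
Every $u\in\mathcal T_r$ satisfies $|u|_r\le2\kappa$. For every $K\in\mN$, the set $\mathcal T_r$ can be covered by at most $\exp(CK\gamma^{-K}r^2/\lambda)$ balls of $|\cdot|_r$-radius $C\gamma^{2K}$.
\end{lemma}

\begin{proof}
The first claim follows from $\|m-f^*\|\le2r$ and $\|m-f^*\|_\infty\le R$.

\emph{Step 1: the recent moves are cheap and stay close to $f^*$.} An initial state $(f,\lambda(D_j+q))$ is fixed by the move $(j,f,q,\emptyset)$. We may therefore give every reachable state an infinite history $(j_k,f_k,q_k,A_k)_{k\ge1}$, numbered backwards in time, with
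\[
m_0=m,\qquad m_{k-1}=T_{f_k,A_k}(m_k),
\]
\[
v=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}\big\{\tfrac18\|f_k-m_k\|^2+\lambda(D_{j_k}+q_k)\big\}.
\]
Since $v\le r^2$, we have $\|f_k-m_k\|\le Cr\gamma^{-k/2}$ and
\begin{equation}\label{eq_budget}
\sum_{k=1}^K(D_{j_k}+q_k)\le H:=\frac{\gamma^{-K}r^2}{(1-\gamma)\lambda}.
\end{equation}
Moreover $\|m_{k-1}-m_k\|\le\|f_k-m_k\|$ and $\|m_0-f^*\|\le2r$, and all these points lie in $I^n$. Summing a geometric series, we obtain
\begin{equation}\label{eq_local}
|m_k-f^*|_r\vee|f_k-f^*|_r\le B:=C\gamma^{-K/2}\qquad(1\le k\le K),
\end{equation}
with $B\ge1$.

\emph{Step 2: the older moves can be discarded.} Put $\delta=\gamma^{2K}$ and $\widetilde m_K=f^*$. For $k=K,\dots,1$, proceed as follows. Choose $\widetilde f_k$ within $\delta$ of $f_k$ in the net of Lemma~\ref{lem_nets}(i) for $F_{j_k}$, centred at $f^*$. Next, choose $\widetilde A_k$ from the net of Lemma~\ref{lem_nets}(ii) for the pair $(\widetilde f_k,\widetilde m_k)$ and $q_k$ intervals, so that
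\[
\big|T_{\widetilde f_k,A_k}(\widetilde m_k)-T_{\widetilde f_k,\widetilde A_k}(\widetilde m_k)\big|_r\le\eta\delta .
\]
Set $\widetilde m_{k-1}=T_{\widetilde f_k,\widetilde A_k}(\widetilde m_k)\in I^n$. By \eqref{eq_contract}, the errors $e_k=|m_k-\widetilde m_k|_r$ satisfy $e_{k-1}\le(1-\eta)e_k+\eta(\kappa+1)\delta$. Hence
\[
e_k\le(1-\eta)^{K-k}B+(\kappa+1)\delta .
\]
Together with \eqref{eq_local}, this shows that $|\widetilde f_k-\widetilde m_k|_r\le CB$ at each stage, so Lemma~\ref{lem_nets}(ii) applies with $CB$ in place of $B$. As $1-\eta\le\gamma^3$, it also gives $e_0\le C\delta$.

Finally, replace $W_A(m)-W_A(f^*)$ by $W_A(\widetilde m_0)-W_A(f^*)$. Approximate the latter within $\delta$ by Lemma~\ref{lem_nets}(ii), with $\lfloor r^2/\lambda\rfloor$ intervals. The total error is at most $\kappa e_0+\delta\le C\gamma^{2K}$.

\emph{Step 3: counting.} By \eqref{eq_kraft}, $\sum_{j,q}e^{-D_j-q}\le1$. Thus at most $e^H$ sequences $(j_k,q_k)_{k\le K}$ satisfy \eqref{eq_budget}. Given such a sequence, each net above is determined by the choices already made. The number of ways to make all the choices is therefore at most $(CB/\delta)^{4H+4r^2/\lambda}$. Since $\log(CB/\delta)\le CK$, the lemma follows.
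\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

\begin{lemma}\label{lem_process}
Let Assumption~\ref{as_noise} hold and let $\lambda\ge C_0\bar\sigma^2$, with $C_0$ large enough. Fix $f^*\in I^n$ and $t>0$. With probability at least $1-e^{-t}$, for all $(m,v)\in\cS$, all $q\in\mN$ and all unions $A$ of at most $q$ intervals,
\[
\langle\xi,W_A(m)-W_A(f^*)\rangle\le\tfrac14\|m-f^*\|^2+v+\lambda(q+1+t).
\]
\end{lemma}

\begin{proof}
By Chernoff's method, for fixed $u\in\mR^n$ and $x>0$,
\begin{equation}\label{eq_bernstein}
\mP\big\{\langle\xi,u\rangle>\sigma\|u\|\sqrt{2x}+2\rho\|u\|_\infty x\big\}\le e^{-x}.
\end{equation}
Fix $r$ with $r^2\ge\lambda$. For $u\in\mathcal T_r$, put $u_0=0$, and let $u_K$ be the centre of a ball containing $u$ in the $K$th cover of Lemma~\ref{lem_entropy}. Then $u=\sum_{K\ge1}(u_K-u_{K-1})$.

At level $K$ there are at most $e^{H_K}$ possible increments, where $H_K=CK\gamma^{-K}r^2/\lambda$. Each has $|\cdot|_r$-norm at most $C\gamma^{2K}$. Apply \eqref{eq_bernstein} to all of them with $x_K=H_K+Kr^2/\lambda$. Outside an event of probability at most $\sum_Ke^{-Kr^2/\lambda}\le2e^{-r^2/\lambda}$,
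\[
\sup_{u\in\mathcal T_r}\langle\xi,u\rangle\le C\sum_{K\ge1}\gamma^{2K}\big(\sigma r\sqrt{x_K}+\rho Rx_K\big)\le Cr^2\Big(\frac\sigma{\sqrt\lambda}+\frac{\rho R}\lambda\Big)\le\frac{r^2}2 .
\]
The last inequality determines $C_0$.

Use this bound for $r_l^2=2^l\lambda(1+t)$, $l\in\mN$. The exceptional events have total probability at most $2\sum_{l\ge1}e^{-2^l(1+t)}\le e^{-t}$. Given a reachable state and a pair $(q,A)$, take the least $l\ge1$ with $Z\le r_l^2$. Then
\[
\langle\xi,W_A(m)-W_A(f^*)\rangle\le r_l^2/2\le\max\{Z,\lambda(1+t)\}.
\]
This proves the claim for reachable states. It extends to $\cS$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Work on the event of Lemma~\ref{lem_process} with $f^*=f$ and $t=\log(1/\varepsilon)$. Let $(\widehat\mu,\widehat v)$ be the chosen state. Take $q\in\cQ$ and a union $A$ of at most $q$ intervals.

Since $w_A\ge1$, we have $\cK_{1/w_A}(\widehat\mu\|f)\ge\frac12\|f-\widehat\mu\|^2$. The move $(j,f,q,A)$ has gain at most $\tau\le\lambda$. Hence \eqref{eq_three} and \eqref{eq_gain} give
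\begin{align}
&\cK_{1/w_A}(\mu\|\widehat\mu)-\cK_{1/w_A}(\mu\|f)\notag\\
&\qquad\le\langle Y-\widehat\mu,W_A(f)-W_A(\widehat\mu)\rangle+\langle\xi,W_A(\widehat\mu)-W_A(f)\rangle-\tfrac12\|f-\widehat\mu\|^2\notag\\
&\qquad\le\lambda(D_j+q+1)+\langle\xi,W_A(\widehat\mu)-W_A(f)\rangle-\tfrac14\|f-\widehat\mu\|^2-\widehat v\notag\\
&\qquad\le\lambda(D_j+2q+2+t).\label{eq_elementary}
\end{align}

To pass to a general $V$, we use a variant of the mixture representation of Bregman losses \citep{ehm2016}. The function $w=U_V/V$ takes values in $[1,\kappa]$. With $A_x=\{s\in I:w(s)>x\}$,
\[
w=\frac1{\kappa-1}\int_1^\kappa w_{A_x}\ud x,\qquad\text{so that}\qquad U_V\,\cK_V=\frac1{\kappa-1}\int_1^\kappa\cK_{1/w_{A_x}}\ud x .
\]
We may assume $N(V)<\infty$. If $\cQ=\{2\}$, each $A_x$ is a union of at most two intervals.

If $\cQ=\mN$, continuity shows that $A_x$ is a union of at most $q_x=1+\#\{s:w(s)=x\}$ intervals. By Banach's indicatrix formula, $\int(q_x-1)\ud x$ is the total variation of $w$, which is at most $\kappa\,\omega(V)$. Thus $q_x$ is finite for almost every $x$, and its average over $[1,\kappa]$ is at most $1+2\omega(V)$.

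In both cases, averaging \eqref{eq_elementary} over $x$ proves \eqref{eq_main}. The estimator does not depend on $\varepsilon$ or $f$, so integrating the tail gives the bound in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_sparse}}
\label{sc_pf_sparse}

In this subsection, constants depend on $R,\Delta,L,U$, and in part (b) on $\kappa_h$. Replacing $\theta$ by $\theta/a$ and $b$ by $b(a\,\cdot)/a$ changes neither $V$ nor the set of sparse candidate means. We may therefore take $a=1$. Let $\Theta=(b')^{-1}(I)=[\theta_c-\theta_r,\theta_c+\theta_r]$, and note that $\theta_r\le R/(2L)$.

\begin{lemma}\label{lem_family}
Under Assumption~\ref{as_family}, Assumption~\ref{as_noise} holds with $\sigma^2=U$ and $\rho=U/\Delta$, and $\omega(V)\le C$. Moreover, for every $d\in\mN$ there is a polynomial $P$ of degree at most $d$ such that
\[
P([-1,1])\subset I,\qquad\sup_{|x|\le1}|b'(\theta_c+\theta_rx)-P(x)|\le Ce^{-cd}.
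\]
\end{lemma}

\begin{proof}
Put $r_0=\Delta/U$. Since $\mathrm d\theta=\mathrm dt/V(t)$, the preimage of $I+[-\Delta,\Delta]$ under $b'$ contains $\Theta+[-r_0,r_0]$, and $b''\le U$ there. For $\theta\in\Theta$, let $g_\theta(z)=\mE_\theta e^{z(Y_1-b'(\theta))}$. Taylor's formula gives $\log g_\theta(z)\le Uz^2/2$ for real $|z|\le r_0$. By independence, this proves the first claim.

The function $g_\theta$ is holomorphic on the disc $|z|<r_0$, where it is bounded by $e^{Ur_0^2/2}$, and $g_\theta(0)=1$. By Cauchy's estimates, $|g_\theta|\ge1/2$ and $|g_\theta'|\le C$ on a disc of radius $r_1=r_1(U,\Delta)>0$. Now $b'$ is the logarithmic derivative of a Laplace transform, and
\[
b'(\theta+z)-b'(\theta)=g_\theta'(z)/g_\theta(z).
\]
Hence $b'$ extends holomorphically to the complex $r_1$-neighbourhood of $\Theta$, with $|b'-b'(\theta_c)|\le C$ there. In particular $|b'''|\le C$ on $\Theta$, and $\omega(V)=\int_\Theta|b'''|/b''\le C$.

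Bernstein's theorem \citep[Theorem 8.2]{trefethen2013} concerns a function that is holomorphic and bounded by $B$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$. It provides a polynomial of degree at most $d$ within $2B\varrho^{-d}/(\varrho-1)$ of that function on $[-1,1]$. Apply it to $x\mapsto b'(\theta_c+\theta_rx)-b'(\theta_c)$, which is holomorphic and bounded within distance $2r_1L/R$ of $[-1,1]$. This gives the stated error. Shrinking $P$ towards the midpoint of $I$ ensures $P([-1,1])\subset I$ and at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sparse}]
Take $\kappa=2\vee(U/L)$, enlarged in part (b) so that $\kappa\ge\kappa_h$. Take $\cQ=\mN$ and $\lambda=C_0U(1+R/\Delta)$. By Lemma~\ref{lem_family} and the bound $U_V\ge L$, the remainder in \eqref{eq_main} is at most $C\{D_j+1+\log(1/\varepsilon)\}$. It remains to choose the models. Write $X_S$ for the columns of $X$ indexed by a nonempty set $S$, and put $s=|S|$.

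(b) Extend $h$ beyond $h^{-1}(I)$ with slope $\ell$. Use the nonempty sets among
\[
F_S=h(\operatorname{span}X_S)\cap I^n,\qquad D_S=s+\log\binom ps .
\]
If all are empty, there is nothing to prove. Otherwise \eqref{eq_kraft} holds, and $D_S\le2s\log(ep/s)$.

(a) Choose $d=\lceil C\log(en)\rceil$ so that the error in Lemma~\ref{lem_family} is at most $1/n$. For $s\le n\wedge p$, let $\mathcal Z_S$ be an $(s/n)$-net of $\operatorname{span}(X_S,\one)\cap[-1,1]^n$ in the supremum norm, contained in that set and of size at most $(3n/s)^{s+1}$. For $z\in\mathcal Z_S$, put
\begin{gather*}
F_{S,z}=\{P(z):\deg P\le d\}\cap I^n,\\
D_{S,z}=d+1+s+\log\binom ps+(s+1)\log\frac{3n}s .
\end{gather*}
Each model is the intersection of $I^n$ with a linear space of dimension at most $d+1$, and none depends on the family. Condition \eqref{eq_kraft} holds. Since $\log(en)\le s\log(en/s)$, we have $D_{S,z}\le Cs\log\{e(n\vee p)/s\}$.

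Let $\beta\in\mathcal B_{b'}(p_0)$, and let $S$ be a set of size $p_0$ containing its support. Then $(X\beta-\theta_c\one)/\theta_r$ is within $p_0/n$ of some $z\in\mathcal Z_S$. With $P$ from Lemma~\ref{lem_family}, the vector $f=P(z)$ lies in $F_{S,z}$ and satisfies $\|f-b'(X\beta)\|_\infty\le Cp_0/n$. Each term of \eqref{eq_kl} is $(R/L)$-Lipschitz in $m_i\in I$. Therefore
\[
\cK_V(\mu\|f)\le\cK_V\big(\mu\|b'(X\beta)\big)+Cp_0 .
\]

In either part, choose the deterministic pair $(p_0,\beta)$ that minimizes the sum of the approximation error and the claimed remainder. It exists because the set of admissible vectors $X\beta$ is compact. Applying Theorem~\ref{thm_main} to the corresponding $f$ proves the bound for all $p_0$ at once, and likewise in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_lower}}

We first build exponential families that look Gaussian, with prescribed variances, in distant parts of the mean domain. Fix $k\in\mN$, $\Gamma>0$ and $\nu_0,\dots,\nu_k\in[1,\kappa]$. Cut $\mR$ at the junctions $\Gamma,3\Gamma,\dots,(2k-1)\Gamma$ into blocks numbered $0,\dots,k$, so that block $l$ contains $2l\Gamma$. Let $\psi\in C^1(\mR)$ satisfy $\psi''=1/\nu_l$ on block $l$. Consider the densities $\varphi_\theta(y)\propto e^{\theta y-\psi(y)}$, $\theta\in\mR$.

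\begin{lemma}\label{lem_blocks}
This family belongs to $\mathcal E(\kappa,C_1k)$, where $C_1\ge1$ depends only on $\kappa$. As $\Gamma\to\infty$, uniformly for $x$ in bounded sets, $V(2l\Gamma+x)\to\nu_l$. In the same sense, the member with mean $2l\Gamma+x$, shifted by $-2l\Gamma$, converges to $\mathcal N(x,\nu_l)$ in total variation.
\end{lemma}

\begin{proof}
The Cram\'er--Rao inequality for location and the Brascamp--Lieb inequality give
\[
1/\sup\psi''\le b''(\theta)\le1/\inf\psi'',
\]
so $1\le V\le\kappa$. The mode $y_\theta$ solves $\psi'(y_\theta)=\theta$, and
\begin{equation}\label{eq_tails}
e^{-u^2/2}\le\varphi_\theta(y_\theta+u)/\varphi_\theta(y_\theta)\le e^{-u^2/(2\kappa)} .
\end{equation}
Suppose that $y_\theta$ lies in block $l$, at distance $d_\theta$ from the nearest junction. Then the ratio in \eqref{eq_tails} equals $e^{-u^2/(2\nu_l)}$ for $|u|\le d_\theta$. By symmetry, the first and third moments about the mode are $O(e^{-cd_\theta^2})$, and the second is bounded. Thus the third cumulant satisfies $|b'''(\theta)|\le Ce^{-cd_\theta^2}$. Since $\mathrm d\theta\le\mathrm dy_\theta$ and there are $k$ junctions,
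\[
\omega(V)\le\int|b'''(\theta)|\ud\theta\le C_1k .
\]
By \eqref{eq_tails}, the mean and the mode differ by at most $C$. Hence $d_\theta\to\infty$ for the members in the statement, and the convergence follows from \eqref{eq_tails} and the exact Gaussian form on $|u|\le d_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}(a)]
The Gaussian family with unit variance lies in $\mathcal E(\kappa,0)$. For this family, the lower bound $c\log M$ with probability at least $c$ is the classical one for model selection aggregation when $\log M\le n$ \citep{tsybakov2003,rigollet2012}.

It therefore suffices to prove the lower bound $ck$ for $k=\lfloor\omega/C_1\rfloor\le n$, with $k$ larger than a constant. We use two candidates, which can be repeated to make $M$. Let $f_{1,i}=2i\Gamma$ for $i\le k$, and $f_{1,i}=0$ for $i>k$. We compare two scenarios.

In the first, $\mu=f_1$ and the data are Gaussian with variance $\kappa$.

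In the second, the mean and the family are drawn at random. Put $\alpha=(\kappa-1)/2$, let $Z_i,Z_i'$ be independent $\mathcal N(0,\alpha)$ variables, and set
\[
(x_i,\nu_i)=\begin{cases}(Z_i+Z_i',\,1)&\text{if }Z_i>0,\\(Z_i,\,1+\alpha)&\text{if }Z_i\le0,\end{cases}\qquad 1\le i\le k.
\]
Put $x_i=0$ for $i>k$ and $\nu_0=\kappa$. Take $\mu=f_1+x$ and the family of Lemma~\ref{lem_blocks}.

Given $Z_i$, the sum of $x_i$ and a $\mathcal N(0,\nu_i)$ noise has law $\mathcal N(Z_i,1+\alpha)$ in both cases. Its unconditional law is therefore $\mathcal N(0,\kappa)$. By Lemma~\ref{lem_blocks} and dominated convergence, the laws of $Y$ in the two scenarios are within $1/20$ in total variation once $\Gamma$ is large.

Let
\[
\zeta=\mE(x_1/\nu_1)=\frac\alpha{1+\alpha}\,\mE\max(Z_1,0)>0,
\]
and obtain $f_2$ by adding $\zeta$ to the first $k$ coordinates of $f_1$. In the second scenario, as $\Gamma\to\infty$,
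\[
\cK_V(\mu\|f_1)-\cK_V(\mu\|f_2)\longrightarrow\sum_{i\le k}\frac{\zeta x_i-\zeta^2/2}{\nu_i}.
\]
The summands are i.i.d.\ with mean at least $\zeta^2/2$, and $\mE x_1^2<\kappa$. Taking first $k$ and then $\Gamma$ large, we have with probability at least $9/10$
\begin{equation}\label{eq_gap}
\cK_V(\mu\|f_1)-\cK_V(\mu\|f_2)\ge\zeta^2k/4,\qquad\|x\|^2\le\kappa k .
\end{equation}

Consider the event $\Omega=\{\|\widetilde\mu-f_1\|\le\zeta^2\sqrt{k/\kappa}/8\}$. In the first scenario, the excess risk outside $\Omega$ is at least $\zeta^4k/(128\kappa^2)$. So we are done if $\Omega$ has probability at most $1/2$ in that scenario.

Otherwise, in the second scenario, $\Omega$ and \eqref{eq_gap} hold together with probability greater than $1/3$. Since $1/V\le1$, identity \eqref{eq_three} then gives
\[
\cK_V(\mu\|\widetilde\mu)\ge\cK_V(\mu\|f_1)-\|x\|\,\|\widetilde\mu-f_1\|\ge\cK_V(\mu\|f_2)+\zeta^2k/8 .
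\]
This probability is an average over the random mean and family, so some fixed choice of them attains it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}(b)]
Use Lemma~\ref{lem_blocks} with $k=1$. Let $l(i)=0$ for $i\le n/2$ and $l(i)=1$ otherwise. Put $\bar f_i=2l(i)\Gamma$ and $\zeta=(\kappa-1)/(\kappa+1)$, and take the candidates $\bar f\pm\zeta\one$. An estimator in the segment between them has the form $\bar f+\widehat z\one$ with $|\widehat z|\le\zeta$.

In scenario $+$, take $(\nu_0,\nu_1)=(1,\kappa)$. In scenario $-$, take $(\nu_0,\nu_1)=(\kappa,1)$. In both, let $\mu=\bar f+x$ with independent
\[
x_i\sim\mathcal N\big((-1)^{l(i)},\,\kappa-\nu_{l(i)}\big).
\]
As $\Gamma\to\infty$, the law of $Y-\bar f$ has the same limit in total variation in the two scenarios.

In scenario $\pm$, the difference between the losses of $\bar f+z\one$ and $\bar f\pm\zeta\one$ converges, uniformly in $|z|\le\zeta$, to
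\[
\sum_{i=1}^n\frac{(x_i-z)^2-(x_i\mp\zeta)^2}{2\nu_{l(i)}}=\frac{n(\kappa+1)}{4\kappa}(z\mp\zeta)^2-(z\mp\zeta)\sum_{i=1}^n\frac{x_i-\mE x_i}{\nu_{l(i)}}.
\]
The last sum has variance at most $\kappa n$. Take first $n$ and then $\Gamma$ large. With probability at least $9/10$, every $z$ with $\pm z\le0$ then has excess risk at least $\zeta^2n/8$ in scenario $\pm$. Moreover, the two laws of $Y$ are within $1/20$ in total variation.

Hence either $\widehat z\le0$ has probability at least $9/20$ in scenario $+$, or $\widehat z\ge0$ has probability at least $9/20$ in scenario $-$. In that scenario, the excess risk is at least $\zeta^2n/8$ with probability greater than $1/3$. As before, some fixed $\mu$ attains this probability.
\end{proof}

\end{document}
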